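\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Perfect Recovery for Robust Task Clustering:\\
A Corrected Theorem with a Certificate-Free Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yu et al.\ (2017) on recovering a low-rank similarity matrix from
$O(n\log^2n)$ correct entries mixed with corrupted ones. The theorem is false as printed, already
for the all-ones matrix with one corrupted entry, so it cannot be proved verbatim. We prove its full
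conclusion after two corrections: the weight of the $\ell_1$ penalty must be at least of order $n/m$,
where $m$ counts the correct entries, and the sample size must grow with the rank. Neither correction
can be omitted, and the first is sharp up to a constant when the incoherence is bounded. The proof
rests on one $\ell_1$ sampling inequality. It uses no dual certificate, no golfing scheme and no
inversion of the sampling operator, and the only cited result it needs is the standard trace
inequality for sums of independent random matrices.
\end{abstract}

\section{Introduction}

This paper gives a short proof of exact recovery for the matrix completion step in the task
clustering method of \citet{yu}. That method evaluates the similarity of a few pairs among $n$ tasks,
some of them wrongly, and fills in the rest by minimizing a nuclear norm plus $\lambda$ times an
$\ell_1$ norm. Theorem~3.1 of \citet{yu}, which we call the \emph{original statement}, asserts that
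the result is exact with probability $1-n^{-3}$ when the number $m$ of correct entries is of order
$n\log^2n$ and $\lambda$ lies in a specified interval.

\medskip\noindent\textbf{Challenges in Proving the Guarantee}\quad
There are two obstacles. (i) \textbf{The original statement is false.} Its interval for $\lambda$
ignores the sampling rate, so it admits weights for which discarding all the data is cheaper than
fitting them. Its hypotheses also allow half of the observations to be wrong, and then recovery can
fail for every $\lambda$. (ii) \textbf{Known proofs of related theorems are long.} They show that
sampling is injective on a tangent space, build a dual certificate by an iteration or a series, and
control the dependence between that certificate and the errors.

\medskip\noindent\textbf{A Solution Based on Two Norms}\quad
We measure a perturbation $H$ of the true matrix by $\|H\|_1$ and by the nuclear norm of its component
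$H_\perp$ normal to the tangent space. The key fact is that, with high probability, the set $\Gamma$
of correct entries satisfies
\begin{equation}\label{eq:key}
\|\cP_\Gamma H\|_1\ \ge\ \frac{m}{4n^2}\|H\|_1-5\sqrt{\frac{m\log n}{n}}\,\|H_\perp\|_*
\qquad\text{for all }H\in\R^{n\times n}.
\end{equation}
Its proof is a single exponential-moment calculation. The other terms in the objective are bounded by
the same two quantities, and adding the bounds shows that every $H\ne0$ increases the objective.

The resulting Theorem~\ref{thm:main} keeps the program, the sampling model, the probability and the
conclusion of the original statement. For fixed rank it adds a single hypothesis, a lower bound on
$\lambda$. Section~\ref{sec:counter} shows that a bound of this order is necessary for every matrix.

\section{Related Work}

\noindent\textbf{Exact Completion by Dual Certificates}\quad
Certificates for matrix completion were introduced by \citet{cr} and refined by \citet{ct}. The
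golfing scheme of \citet{gross}, as presented by \citet{recht}, gives the shortest earlier proof that
we know. It iterates an entrywise estimate and a spectral estimate over independent batches of
samples. We use estimates of the same two kinds, once each. Recently, \citet{hariri} and \citet{yan}
reached the optimal sample size with polynomial certificates, under a weaker incoherence assumption
than ours. These results do not allow corrupted entries.

\medskip\noindent\textbf{Completion with Corrupted Entries}\quad
\citet{cspw} defined the quantities $\xi$ and $\mu$ used below and treated fully observed matrices.
\citet{hkz} and \citet{cjsc} sharpened that analysis in terms of the number of errors per row and
column, an idea we reuse in Proposition~\ref{prop:bad}. Missing and corrupted entries are handled
together by \citet{clmw}, \citet{cjsc} and \citet{li}. Theorem~1.3 of \citet{li} is the closest valid
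result we know. It tolerates a constant fraction of errors among $O(\mu_1^2kn\log^2n)$ samples of a
rank-$k$ matrix, for a prescribed $\lambda$ and error signs fixed in advance. These three proofs all
use golfing. Our argument needs no assumption on the signs, and it also gives a theorem of Li's type
with one logarithm fewer (Corollary~\ref{cor:li}).

\medskip\noindent\textbf{Primal Arguments}\quad
Symmetrization and contraction are classical \citep{lt}. They are standard tools in noisy completion
\citep{nw}, including its robust versions \citep{klt,evdg}, where they yield error bounds rather than
exact recovery. Linear growth of $\ell_1$-type objectives is derived from restricted isometry
assumptions by \citet{ccd} and \citet{dw}, but entry sampling violates such assumptions. We borrow
from both lines of work. What we have not found in them is inequality \eqref{eq:key}, which has no
additive error term and therefore gives exact recovery.

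\section{Methodology}

Let $n\ge2$, and let $X^*\in\R^{n\times n}$ be a fixed matrix of rank $k\ge1$ with compact singular
value decomposition $U\Sigma V^\top$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the
spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise,
and logarithms are natural. With $P_U=UU^\top$ and $P_V=VV^\top$, put
\[
\cP_TH=P_UH+HP_V-P_UHP_V,\qquad H_\perp=H-\cP_TH=(I-P_U)H(I-P_V).
\]
The map $\cP_T$ is an orthogonal projection, and its range is the tangent space $T$. For a set
$\Lambda$ of positions, $\cP_\Lambda$ sets the entries outside $\Lambda$ to zero.

\subsection{The Recovery Problem and the Original Statement}

The observed set $\Omega$ is a uniformly random set of $m_1$ positions, and the corrupted set $\Delta$
is a uniformly random subset of $\Omega$ of size $m_2$. Thus $\Delta$ and
$\Gamma=\Omega\setminus\Delta$ are each uniform among the sets of their size, and $|\Gamma|=m:=m_1-m_2$.
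We see $Y=X^*+E^*$ on $\Omega$, where $E^*$ has support exactly $\Delta$, and solve
\begin{equation}\label{eq:prog}
\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad\cP_\Omega(X+E)=\cP_\Omega Y .
\end{equation}
For $\lambda>0$ and a given $X$, the unique best $E$ is $\cP_\Omega(Y-X)$. Hence $(X^*,E^*)$ is the
unique solution if and only if $X^*$ is the unique minimizer of
\[
F(X)=\|X\|_*+\lambda\|\cP_\Omega(Y-X)\|_1 .
\]
The incoherence measures $\xi=\xi(X^*)$ and $\mu=\mu(E^*)$ of \citet{cspw} are
\[
\xi=\max\{\|N\|_\infty:N\in T,\ \|N\|\le1\},\qquad
\mu=\max\{\|N\|:N=\cP_\Delta N,\ \|N\|_\infty\le1\}.
\]
The original statement makes two assumptions (its symbol $r$ is the rank $k$):
\begin{itemize}
\item[\textbf{A1}] both singular subspaces of $X^*$ have coherence at most $\mu_0$;
\item[\textbf{A2}] $\|UV^\top\|_\infty\le\mu_1\sqrt k/n$.
\end{itemize}
It claims recovery with probability at least $1-n^{-3}$ when, for some constant $C$,
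\begin{itemize}
\item[\textbf{C1}] $\mu\xi\le1/(4k+5)$,
\item[\textbf{C2}] $\dfrac{\xi-(2k-1)\mu\xi^2}{1-2(k+1)\mu\xi}<\lambda<\dfrac{1-(4k+5)\mu\xi}{(k+2)\mu}$,
\item[\textbf{C3}] $m\ge C\max(\mu_0,\mu_1)^4\,n\log^2n$.
\end{itemize}

\subsection{Perfect Recovery under Corrected Conditions}

Our main result is the following. Its proof is in Appendices A and B.

\begin{theorem}\label{thm:main}
Let $X^*$ satisfy \textbf{A2}, and let $C=10^6$. With probability at least $1-n^{-3}$ over
$(\Omega,\Delta)$, the pair $(X^*,E^*)$ is the unique solution of \eqref{eq:prog}, simultaneously for
all $E^*$ with support $\Delta$ and all $\lambda$, provided that
\begin{enumerate}
\item $(k+2)\lambda\mu\le1$,
\item $m\ge C\mu_1^4\,n\log^2n$,
\item $m\ge C\mu_1^2\,kn\log n$,
\item $\lambda\ge125\,\mu_1(\mu_1+\sqrt k)\,n/m$.
\end{enumerate}
\end{theorem}

Conditions 1 and 2 follow from \textbf{C2} and \textbf{C3}. We do not need \textbf{A1}, \textbf{C1} or
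the lower bound in \textbf{C2}. Conditions 3 and 4 are the corrections. Condition~3 already follows
from \textbf{C3} if $k\le\mu_1^2\log n$, or if the constant in \textbf{C3} may depend on $k$. In either
case, condition~4 is the only added hypothesis.

\subsection{Consequences for the Sample Size}

The sample size announced by \citet{yu} is sufficient when $\lambda$ is chosen properly and the errors
are not too numerous. Their whole interval for $\lambda$ becomes valid at about $n^{3/2}$ samples.
Both corollaries below are proved in Appendix~C.

\begin{cor}\label{cor:orig}
Assume \textbf{A2} and let $C=10^6$.
\begin{enumerate}
\item[(i)] Fix $k$ and $\mu_1$. There is $c>0$ such that, for large $n$,
$m=\lceil C\mu_1^4n\log^2n\rceil$ and $m_2\le cm$, the weight $\lambda=125\mu_1(\mu_1+\sqrt k)n/m$
gives perfect recovery with probability at least $1-n^{-3}$.
\item[(ii)] If $m_2\ge1$ and $m\ge C\mu_1^2n^{3/2}$, the original statement holds as printed.
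\end{enumerate}
\end{cor}

The same sampling inequality also covers the independent sampling model of \citet{li}, with a weight
that differs from the one used there by a constant factor.

\begin{cor}\label{cor:li}
Assume \textbf{A2}. Let each position independently be observed correctly with probability $p$,
observed with an error with probability $q\le p/6$, and unobserved otherwise. Suppose that
$np\ge5000\mu_1^2k\log n$ and $\lambda=1/(10\sqrt{np\log n})$. With probability at least $1-8n^{-4}$,
$(X^*,E^*)$ is the unique solution of \eqref{eq:prog} for all values of the errors.
\end{cor}

\section{Counterexamples}\label{sec:counter}

\subsection{Setup}

Let the constant $C$ in \textbf{C3} be arbitrary and let $n$ be large. The first two examples use the
all-ones matrix $X^*=J$, which is the similarity matrix of a single cluster. Each corruption turns a
$1$ into a $0$. Here $k=\mu_0=\mu_1=1$, Lemma~\ref{lem:inc} gives $\xi\le2/\sqrt n$, and
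\begin{equation}\label{eq:J}
F(0)=\lambda m,\qquad F(J)=n+\lambda m_2 .
\end{equation}
If $\mu=o(\sqrt n)$, then \textbf{C1} holds and the endpoints in \textbf{C2} are $(1+o(1))\xi$ and
$(1-o(1))/(3\mu)$. In that case $\lambda=3/\sqrt n$ satisfies \textbf{C2}.

\subsection{Failure of the Original Statement}

\noindent\textbf{One Corrupted Entry}\quad
Take $m_2=1$, so that $\mu=1$. Take $\lambda=3/\sqrt n$ and any $m$ with $Cn\log^2n\le m<n^{3/2}/3$.
All the original hypotheses hold, yet \eqref{eq:J} gives $F(0)<n<F(J)$. Recovery fails with probability
one. In particular, the exponent $3/2$ in Corollary~\ref{cor:orig}(ii) cannot be lowered.

\medskip\noindent\textbf{Failure for Every Weight}\quad
One might read the original statement as claiming only that some $\lambda$ works. Take
$m_2=m=\lceil Cn\log^2n\rceil$. By Lemma~\ref{lem:inc} and Proposition~\ref{prop:bad}, we have
$\mu=O(\log^2n)$ with probability at least $1-2n^{-7}$. Then \textbf{C1} and \textbf{C3} hold and the
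interval in \textbf{C2} is nonempty. However, \eqref{eq:J} gives $F(0)<F(J)$ for every $\lambda>0$.

\medskip\noindent\textbf{The Gap in the Original Proof}\quad
Appendix~B of \citet{yu} uses $\xi$ to bound the entries of its certificate, in order to verify its
condition~(e). The inequality $\|N\|_\infty\le\xi\|N\|$ is valid for $N\in T$. The matrices to which it
is applied there have been projected onto $\Omega$ and need not lie in $T$.

\subsection{Necessity of the Two Corrections}

\noindent\textbf{The Lower Bound on the Weight}\quad
Take any $X^*$ satisfying \textbf{A2} and any $\Delta\subseteq\Omega$. Choose the errors so that
$E^*_{ij}(UV^\top)_{ij}\le0$. For small $t>0$, moving from $X^*$ to $X^*-tUV^\top$ lowers the nuclear
norm by $tk$. It enlarges no residual on $\Delta$, and it creates a residual of size at most
$t\mu_1\sqrt k/n$ at each position of $\Gamma$. Recovery therefore requires
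\[
\lambda\ \ge\ \frac{\sqrt k}{\mu_1}\cdot\frac nm .
\]
Condition~4 exceeds this necessary bound by a factor of at most $250\mu_1^3$, for all $n$, $k$, $m_1$
and $m_2$.

\medskip\noindent\textbf{The Dependence on the Rank}\quad
Let $k$ be a power of two and $n=k^2$. Form $X^*$ by replacing each entry of a $k\times k$ Hadamard
matrix with a constant $k\times k$ block. Its $k$ nonzero singular values all equal $n/\sqrt k$, and
$\mu_0=\mu_1=1$. Take $m_2=0$ and $Cn\log^2n\le m<kn$. The blocks cut the columns into $kn$ segments,
so some segment is entirely unobserved. Setting it to zero gives a matrix $X$ of rank at most $k$ that
fits the data, and
\[
\|X\|_*\le\sqrt k\,\|X\|_F<\sqrt k\,n=\|X^*\|_* .
\]
Recovery fails for every $\lambda$, although conditions 1, 2 and 4 hold for large $\lambda$. So
condition~3 cannot be omitted.

\section{Conclusion}

We have shown that (i) the recovery theorem of \citet{yu} is false as printed; (ii) its conclusion
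holds once the weight reflects the sampling rate and the sample size reflects the rank; and (iii) the
corrected theorem follows from one $\ell_1$ sampling inequality, without a dual certificate. We have
not optimized the numerical constants or the power of $\mu_1$ in condition~4. The counterexamples
concern only the theorem and say nothing about the experiments of that paper.

\section*{Appendix A: Proof of the Incoherence Bounds}

Put $\rho=\mu_1^2k/n$, and let $d$ be the largest number of positions of $\Delta$ in one row or column.
The following facts are standard; compare Propositions 3 and 4 of \citet{cspw}. Part (c) is not needed
for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:inc}
Under \textbf{A2}:
(a) $\|P_Ue_i\|^2\le\rho$ and $\|P_Ve_i\|^2\le\rho$ for all $i$, and $\mu_1\ge1$;
(b) $\max(m_2/n,\sqrt d)\le\mu\le d$;
(c) $\sqrt{k/n}\le\xi\le2\sqrt\rho$.
\end{lemma}

\begin{proof}
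(a) The two lengths are those of the $i$th row and column of $UV^\top$. Also
$k=\|UV^\top\|_F^2\le\mu_1^2k$.

(b) The indicator matrix of $\Delta$ has entry sum $m_2$ and a row or column of length $\sqrt d$, which
gives the lower bounds. For the upper bound, a spectral norm is at most the largest absolute row or
column sum.

(c) Some $i$ has $\|P_Ue_i\|^2\ge k/n$. The matrix $P_Ue_ie_1^\top/\|P_Ue_i\|$ lies in $T$, has norm one
and has $\|P_Ue_i\|$ as an entry. Conversely, each $N\in T$ equals $P_UN+(I-P_U)NP_V$, so
$\|N\|_\infty\le2\sqrt\rho\,\|N\|$ by (a).
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

Write $L=\log n$. For all matrices $G$ and $H$, norm duality gives
\begin{equation}\label{eq:split}
\ip GH=\ip{\cP_TG}{H}+\ip{G}{H_\perp}\le\|\cP_TG\|_\infty\|H\|_1+\|G\|\,\|H_\perp\|_* .
\end{equation}
We use one outside result \citep[Lemma~3.4]{tropp}: finitely many independent, bounded, random
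symmetric matrices $M_l$ of the same size satisfy
\begin{equation}\label{eq:tropp}
\Ex\tr\exp\Big(\sum_lM_l\Big)\le\tr\exp\Big(\sum_l\log\Ex e^{M_l}\Big).
\end{equation}

The first proposition says that sampling preserves the $\ell_1$ norm of every matrix, up to a constant
factor and a multiple of $\|H_\perp\|_*$. The theorem needs only the case $\sigma=1$.

\begin{prop}\label{prop:good}
Let $\Lambda$ contain each position independently with probability $p\ge784\rho L$, and fix
$\sigma\in\{1,-1\}$. With probability at least $1-4n^{-4}$, all $H\in\R^{n\times n}$ satisfy
\[
\sigma\big(p\|H\|_1-\|\cP_\Lambda H\|_1\big)\le\frac p2\|H\|_1+7\sqrt{npL}\,\|H_\perp\|_* .
\]
\end{prop}

\begin{proof}
The right side is a norm of $H$. Let $K$ be its unit ball, let $\delta$ be the indicator matrix of
$\Lambda$, and put
\[
Z=\sup_{H\in K}\ \sigma\sum_{i,j}(p-\delta_{ij})|H_{ij}|,\qquad t=7L .
\]
We will show that $\Ex e^{tZ}\le4n^3$. Markov's inequality then gives $\Pr(Z>1)\le4n^{-4}$, which is
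the claim.

\smallskip\noindent\emph{Removing the absolute values.}
Let $\delta'$ be an independent copy of $\delta$ and let $G=\sigma(\delta'-\delta)$. The entries of $G$
are independent and symmetrically distributed. We have
\begin{equation}\label{eq:contr}
\Ex e^{tZ}\le\Ex\sup_{H\in K}\exp\Big(t\sum_{i,j}G_{ij}|H_{ij}|\Big)\le\Ex\sup_{H\in K}e^{t\ip GH}.
\end{equation}
The first step is Jensen's inequality in $\delta'$. The second is the contraction principle, which we
verify by replacing $|H_{ij}|$ with $H_{ij}$ at one position at a time. Condition on $|G_{ij}|$ and on
all other entries of $G$. The expression under the supremum is then $w(H)e^{\pm|h(H)|}$ with a fair
sign, where $w>0$ and $h(H)=t|G_{ij}|H_{ij}$. With $A_\pm=\sup_Kwe^{\pm h}$,
\[
\sup_Kwe^{|h|}+\sup_Kwe^{-|h|}\le\max(A_+,A_-)+\min(A_+,A_-)=A_++A_- .
\]
So the replacement does not decrease the expectation, and \eqref{eq:contr} follows.

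Put $v=14L/p$ and $u=\sqrt{L/(np)}$. By \eqref{eq:split}, every $H\in K$ satisfies
$t\ip GH\le\max(v\|\cP_TG\|_\infty,\,u\|G\|)$. Hence
\[
\Ex e^{tZ}\le\Ex e^{v\|\cP_TG\|_\infty}+\Ex e^{u\|G\|}.
\]
We bound each term by $2n^3$, using
\[
\phi(x):=\Ex e^{xG_{11}}=1+2p(1-p)(\cosh x-1)\le e^{2px^2}\qquad(|x|\le1).
\]
The hypothesis on $p$ gives $2\rho v\le1$, and also $u\le1$ because $n\rho\ge1$.

\smallskip\noindent\emph{The entrywise term.}
We have $(\cP_TG)_{ab}=\ip{G}{W^{ab}}$ with $W^{ab}=\cP_T(e_ae_b^\top)$. By Lemma~\ref{lem:inc}(a),
\[
\|W^{ab}\|_F^2=(P_U)_{aa}+(P_V)_{bb}-(P_U)_{aa}(P_V)_{bb}\le2\rho,\qquad
|W^{ab}_{ij}|=|\ip{W^{ab}}{W^{ij}}|\le2\rho .
\]
Therefore
\[
\Ex e^{\pm v(\cP_TG)_{ab}}=\prod_{i,j}\phi(vW^{ab}_{ij})\le e^{4p\rho v^2}=e^{784\rho L^2/p}\le n .
\]
Summing over both signs and all $(a,b)$ gives the bound $2n^3$.

\smallskip\noindent\emph{The spectral term.}
Let $B_{ij}=e_ie_{n+j}^\top+e_{n+j}e_i^\top\in\R^{2n\times2n}$. The largest eigenvalue of
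$\sum G_{ij}B_{ij}$ is $\|G\|$. Since $B_{ij}^2$ is a projection and the odd moments of $G_{ij}$ vanish,
$\log\Ex e^{uG_{ij}B_{ij}}=(\log\phi(u))B_{ij}^2$. Since $\sum B_{ij}^2=nI$, inequality
\eqref{eq:tropp} gives
\[
\Ex e^{u\|G\|}\le2n\,\phi(u)^n\le2n\,e^{2npu^2}=2n^3 .\qedhere
\]
\end{proof}

The second proposition bounds the corrupted entries by the same two quantities.

\begin{prop}\label{prop:bad}
Every $H$ satisfies $\|\cP_\Delta H\|_1\le3\rho d\,\|H\|_1+\mu\|H_\perp\|_*$. Moreover,
$d\le8\max(m_2/n,L)$ with probability at least $1-2n^{-7}$.
\end{prop}

\begin{proof}
Let $S$ be the entrywise sign of $\cP_\Delta H$. Then $\|\cP_\Delta H\|_1=\ip SH$ and
$\|S\|\le\mu\le d$. The entries of $P_U$ and $P_V$ have size at most $\rho$, so those of $P_US$ and
$SP_V$ have size at most $\rho d$. Also $|(P_USP_V)_{ij}|\le\|P_Ue_i\|\,\|S\|\,\|P_Ve_j\|\le\rho d$.
Thus $\|\cP_TS\|_\infty\le3\rho d$, and \eqref{eq:split} gives the first claim.

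Let $\ell=\lceil8\max(m_2/n,L)\rceil$. A given row or column contains at least $\ell$ positions of
$\Delta$ with probability at most $\binom n\ell(m_2/n^2)^\ell\le(e/8)^\ell\le e^{-\ell}\le n^{-8}$.
A union bound over the $2n$ rows and columns gives the second claim.
\end{proof}

It remains to add up the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=m/n$. Since $n\ge s$, condition~2 forces $n\ge10$.

\smallskip\noindent\emph{The good event.}
Let $p=s/(2n)$, so that $p\ge784\rho L$ by condition~3. We pass from independent sampling to a fixed
sample size by the usual coupling (cf.\ \citealp{ct}). Order the positions at random. Let $\Gamma$
consist of the first $m$ and $\Lambda$ of the first $m'$, where $m'\sim\mathrm{Bin}(n^2,p)$ is
independent of the order. Markov's inequality gives $\Pr(m'\le m)\ge1/2$. If \eqref{eq:key} fails and
$m'\le m$, then the conclusion of Proposition~\ref{prop:good} with $\sigma=1$ fails too, because
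$\Lambda\subseteq\Gamma$ and $7/\sqrt2<5$. So \eqref{eq:key} fails with probability at most $8n^{-4}$.

Hence \eqref{eq:key} and the bound on $d$ in Proposition~\ref{prop:bad} hold together with probability
at least $1-10n^{-4}\ge1-n^{-3}$. This event depends only on $(\Omega,\Delta)$, and we now assume it.
Lemma~\ref{lem:inc}(b) gives
\begin{equation}\label{eq:d}
d\le8\max(\mu,L)\qquad\text{and}\qquad d\le8\mu\sqrt L .
\end{equation}
The second bound follows directly from the first when $\mu\ge L$. Otherwise
$d=\sqrt d\sqrt d\le\mu\sqrt{8L}$.

\smallskip\noindent\emph{The change in the objective.}
Given $H$, let $\tilde U\tilde\Sigma\tilde V^\top$ be a compact singular value decomposition of
$H_\perp$. The matrix $UV^\top+\tilde U\tilde V^\top$ has spectral norm one. Pairing it with $X^*+H$
gives $\|X^*+H\|_*\ge\|X^*\|_*+\ip{UV^\top}{H}+\|H_\perp\|_*$. By \textbf{A2} and the triangle
inequality on $\Delta$,
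\begin{equation}\label{eq:gap}
F(X^*+H)-F(X^*)\ge\|H_\perp\|_*-\frac{\mu_1\sqrt k}{n}\|H\|_1
+\lambda\|\cP_\Gamma H\|_1-\lambda\|\cP_\Delta H\|_1 .
\end{equation}
Condition~1 gives $\lambda\mu\le1/3$ and $k\lambda\mu\le1$. With
$\theta=\mu_1\sqrt k+3\mu_1^2k\lambda d$, Proposition~\ref{prop:bad} turns \eqref{eq:gap} into
\begin{equation}\label{eq:gap2}
F(X^*+H)-F(X^*)\ge\frac23\|H_\perp\|_*-\frac\theta n\|H\|_1+\lambda\|\cP_\Gamma H\|_1 .
\end{equation}
The two bounds in \eqref{eq:d} give, respectively,
\begin{align*}
\theta&\le\mu_1\sqrt k+24\mu_1^2+24\mu_1^2kL\lambda
\le\Big(\frac{24}{125}+\frac{24}{C}\Big)\lambda s\le\frac{\lambda s}{5}
&&\text{(conditions 3 and 4)},\\
\theta&\le\mu_1\sqrt k+24\mu_1^2\sqrt L\le25\sqrt{\frac{s}{CL}}=\frac1{40}\sqrt{\frac sL}
&&\text{(conditions 2 and 3)}.
\end{align*}
Using the first of these, then \eqref{eq:key}, then the second, we obtain
\[
\lambda\|\cP_\Gamma H\|_1\ge\frac{5\theta}{s}\|\cP_\Gamma H\|_1
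\ge\frac{5\theta}{4n}\|H\|_1-25\theta\sqrt{\frac Ls}\,\|H_\perp\|_*
\ge\frac{5\theta}{4n}\|H\|_1-\frac58\|H_\perp\|_* .
\]
Since $5/8<2/3$, substitution in \eqref{eq:gap2} yields
\[
F(X^*+H)-F(X^*)\ge\frac{\theta}{4n}\|H\|_1>0\qquad\text{for all }H\ne0 .\qedhere
\]
\end{proof}

\section*{Appendix C: Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
(i) Take $1/c=1000(k+2)\mu_1(\mu_1+\sqrt k)$. For large $n$, conditions 2--4 hold and $cs\ge L$. On the
good event above we have $\mu\le d\le8cs$, which gives condition~1.

(ii) Conditions 1 and 2 follow from \textbf{C2} and \textbf{C3}. Under \textbf{C1}, the left endpoint in
\textbf{C2} is at least $\xi\ge\sqrt{k/n}$. Since $s\ge C\mu_1^2\sqrt n$, we get
$\lambda s\ge C\mu_1^2\sqrt k$, which implies condition~4. Since $\mu\ge1$, \textbf{C1} also gives
$\sqrt{k/n}\le1/(4k)$, that is, $k\le(n/16)^{1/3}$. Together with $L\le(6/e)n^{1/6}$ this yields
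$kL\le\sqrt n$, which implies condition~3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:li}]
Enlarge $\Delta$ to a set containing each position independently with probability $p/6\ge784\rho L$.
Apply Proposition~\ref{prop:good} to this set with $\sigma=-1$, and to $\Gamma$ with $\sigma=1$. Since
$7(1+6^{-1/2})<10$, with probability at least $1-8n^{-4}$ all $H$ satisfy
\[
\|\cP_\Gamma H\|_1-\|\cP_\Delta H\|_1\ge\frac p4\|H\|_1-10\sqrt{npL}\,\|H_\perp\|_* .
\]
Inequality \eqref{eq:gap} uses only \textbf{A2}, and it now gives
\[
F(X^*+H)-F(X^*)\ge\frac1n\Big(\frac1{40}\sqrt{\frac{np}{L}}-\mu_1\sqrt k\Big)\|H\|_1 .
\]
The bracket is positive because $np\ge5000\mu_1^2kL$.
\end{proof}

\end{document}
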